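# Sharp Worst-Case Error Counts in Segment-Based Adaptive Iterative Learning Control for Spacecraft Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spacecraft that repeats a proximity maneuver meets disturbances that differ from trial to trial. The segment-based two-loop adaptive iterative learning control (ILC) of Zhang, Meng, and Tan rejects such disturbances asymptotically, but convergence does not tell how many trials are spoiled. We count the iterations in which the peak linear and angular velocity error reaches a tolerance $\varepsilon$. We assume exact resetting, a bounded repeatable disturbance, and a nonrepeating disturbance bounded in a Hölder norm of order $r\ge0$. For the coupled six-degree-of-freedom model, the count is $O(\varepsilon^{-p})$ with $p=\max\{(r+2)/(r+1),4/3\}$, uniformly in the segmentation and the projection width $k_c$. For nonrotating constant-velocity references and any fixed segmentation, we construct disturbances that attain this order whenever $k_c\ge k_\theta\varepsilon$, where $k_\theta$ is the learning gain. Smoothness beyond $r=2$ therefore does not help. The threshold on the width is exact: if $k_c/(k_\theta\varepsilon)$ stays below a constant smaller than one, the worst-case order drops to $\varepsilon^{-1}$ for every $r$.

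**Index Terms**—Adaptive iterative learning control (ILC), lower bounds, nonrepeating disturbances, segment-based projection, spacecraft proximity operations.

## I. Introduction

In rendezvous and docking, a brief excursion of the relative velocity can spoil an otherwise accurate approach. When the maneuver is repeated, iterative learning control (ILC) uses the earlier trials to suppress such excursions [1]. Trials are expensive, so the number of unacceptable ones matters as much as eventual convergence.

Adaptive ILC is usually analyzed with Lyapunov or composite energy functions [2], [3]. Nonrepeating disturbances can be rejected by learning the gain of a sign term, as Tayebi did for manipulators [4]. Other robust adaptive designs cover spacecraft attitude [5] and non-affine plants [6]. The closest work is that of Zhang, Meng, and Tan [7]. They learn one gain for both position and attitude, and keep it bounded by a dynamic projection that lifts it to within a width $k_c$ of its maximum on each time segment.

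The analysis in [7] gives square summability of the errors over the iterations at each fixed time. This leaves two questions: (i) how often can the peak error over a trial reach $\varepsilon$, and (ii) how does the projection affect that number? Square summability suggests the order $\varepsilon^{-2}$, but it takes no account of disturbance smoothness or of $k_c$. To our knowledge, sharp answers are not available even without projection.

This paper answers both questions for the controller of [7], under exact resetting. The contributions are the following.

1. *Upper bound for the coupled model:* If the nonrepeating disturbance is bounded in a Hölder norm of order $r$, at most $C\varepsilon^{-p(r)}$ iterations have a peak velocity error of $\varepsilon$ or more, where
$$p(r)\triangleq\max\Big\{\frac{r+2}{r+1},\frac43\Big\}.$$
The exponent is $2$ for bounded disturbances, $3/2$ for Lipschitz ones, and $4/3$ for $r\ge2$. The repeatable disturbance need only be bounded.

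2. *Matching examples:* For nonrotating constant-velocity references, this order is attained for every $r$, every fixed segmentation, and every $k_c\ge k_\theta\varepsilon$. If $k_c$ is also small relative to the disturbance amplitude, sinusoids of one fixed frequency force the exponent $4/3$.

3. *Exact threshold on the projection width:* For a fixed segmentation, the count is $O(1/(k_\theta\varepsilon-k_c))$ when $k_c<k_\theta\varepsilon$ and $\varepsilon$ is small. With zero width, the peak errors are summable under all bounded disturbances.

Section II collects three lemmas, and Section III gives the model and objectives. Section IV proves the main results. Section V evaluates them for the gains of [7], and Section VI concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $x^\times$ for the cross-product matrix, $\circ$ for the quaternion product, $\mathbf 1=[1,0,0,0]^\top$, and $x_+=\max\{x,0\}$. The set $\operatorname{Sgn}(x)$ is $\{x/|x|\}$ for $x\neq0$ and $[-1,1]$ for $x=0$.

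The class $\mathcal H_0(L)$ consists of the measurable functions on $\mathbb R$ bounded by $L$. Let $r=n+\alpha$ with an integer $n\ge0$ and $0<\alpha\le1$. Then $\mathcal H_r(L)$ consists of the functions on $\mathbb R$ whose derivatives of orders $0,\dots,n$ are bounded by $L$ and whose $n$th derivative is $\alpha$-Hölder with constant $L$.

Positive constants $C,c$ may depend on the body, the reference, $T$, $r$, $L$, and the gains $k_p,k_d,k_\theta,k_l$. Unless stated otherwise, they do not depend on the iteration, $\varepsilon$, $k_c$, the segmentation, or the particular disturbances.

## II. Relay Systems and Smooth Envelopes

This section provides the tools for locating the cause of a large error and for counting how often that cause can recur.

### A. Coupled Relay Systems

**Lemma 1.** *Let $M$ be symmetric positive definite. Let $\xi$ be absolutely continuous on $[t_1,t_2]$ with*
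$$(M\dot\xi)_i\in\phi_i-b_i\operatorname{Sgn}(\xi_i)\quad\text{a.e.},$$
*where $\phi_i$ and $b_i\ge0$ are integrable. Let $D$ be the maximum of $|\int_I\phi_i|-\int_Ib_i$ over all $i$ and all intervals $I\subset[t_1,t_2]$. Then*
$$\|\xi(t_2)\|\le C_M\big(\|\xi(t_1)\|+D\big),$$
*where $C_M$ depends only on $M$.*

*Proof:* See Appendix A.

**Remark 1.** Lemma 1 is a relay version of the Lipschitz property of polyhedral Skorokhod maps [8], [9]. The Lyapunov function in its proof is adapted from that literature.

### B. Triangular Averages and Envelopes

For $\ell>0$, define
$$\langle\Phi\rangle_\ell(t)\triangleq\ell^{-2}\int(\ell-|\tau-t|)_+\Phi(\tau)\,d\tau .$$
For absolutely continuous $H$, integration by parts gives
$$\ell\langle\dot H\rangle_\ell(t)=\frac1\ell\int_t^{t+\ell}H-\frac1\ell\int_{t-\ell}^tH. \tag{1}$$

**Lemma 2.** *Let $\Phi$ be integrable on a compact interval $I$ of length at most $\ell$. Put $\ell_j=2^{-j}\ell$, and let $\delta_j\ge0$. Suppose that $\ell_j\langle\Phi\rangle_{\ell_j}(t)\le\delta_j$ whenever $j\ge1$ and $[t-\ell_j,t+\ell_j]\subset I$. Then $\int_I\Phi\le\sum_{j\ge1}j\delta_j$.*

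*Proof:* See Appendix B.

**Lemma 3.** *Let $G,\mu>0$ and $\Lambda\ge B>0$. Let $-B\le\Theta_0\le\Theta_1\le\cdots$ be continuous functions on a compact interval $X\subset[0,T]$. Suppose that each $k$ in a set $\mathcal K$ of positive integers has a function $W_k\in C^2(\mathbb R)$ such that*

1. *$|W_k|\le B$, $|\dot W_k|\le\Lambda$, and $|\ddot W_k|\le\Lambda$;*
2. *$\max_X(W_k-\Theta_k)\ge G$;*
3. *$\Theta_k-\Theta_{k-1}\ge\mu$ at every point of $X$ where $W_k-\Theta_k\ge G/2$.*

*Then $|\mathcal K|\le2B(T+4)\mu^{-1}\sqrt{\Lambda/G}$.*

*Proof:* See Appendix C.

**Remark 2.** Lemma 3 needs no modulus of continuity for $\Theta_k$. This matters because a learned gain need not inherit the smoothness of the disturbances. The proof slides parabolas under a graph, a device borrowed from elliptic regularity theory [10].

## III. Error Dynamics and Learning Law

This section restates the closed loop of [7] in real coordinates and formulates the problem.

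### A. Error Kinematics and Dynamics

The body has mass $m>0$ and symmetric positive definite inertia $J$. Put $M=\operatorname{diag}(mI_3,J)$. A twist $\nu=[\nu^v;\nu^\omega]\in\mathbb R^6$ stacks a linear and an angular velocity, and
$$\operatorname{ad}_\nu\triangleq\begin{bmatrix}(\nu^\omega)^\times&(\nu^v)^\times\\0&(\nu^\omega)^\times\end{bmatrix}.$$
The desired twist $\nu_d$ is continuously differentiable on $[0,T]$.

In iteration $k\ge1$, let $\delta Q_k$ be the unit error quaternion, with vector part $\delta q_k$. Let $\delta P_k$ be the position error and $\xi_k$ the twist error. Define
$$[0;R_kx]=\delta Q_k^*\circ[0;x]\circ\delta Q_k,\qquad \mathcal T_k\nu=\big[R_k\nu^v+(R_k\nu^\omega)^\times\delta P_k;\ R_k\nu^\omega\big].$$
Put $y_k=\mathcal T_k\nu_d$, $z_k=\mathcal T_k\dot\nu_d$, and $\nu_k=\xi_k+y_k$. Equations (25) and (27) of [7] become
$$\delta\dot Q_k=\tfrac12\delta Q_k\circ[0;\xi_k^\omega],\qquad \delta\dot P_k=\xi_k^v-(\xi_k^\omega)^\times\delta P_k, \tag{2}$$
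$$M\dot\xi_k=-M\operatorname{ad}_{\nu_k}\xi_k+\operatorname{ad}_{\nu_k}^\top M\nu_k-Mz_k+f_k+d_k. \tag{3}$$
The input $f_k$ and the disturbance $d_k$ each stack a force and a torque.

### B. Two-Loop Learning Law

Define the weights and the learning signal by
$$a_{k,i}=\begin{cases}1+\|(y_k^\omega)^\times y_k^v+z_k^v\|,&i=1,2,3,\\ 1+\|y_k^\omega\|^2+\|z_k^\omega\|,&i=4,5,6,\end{cases}\qquad e_k=\sum_{i=1}^6a_{k,i}|\xi_{k,i}|.$$
The segments are $I_j=(h_{j-1},h_j]$, where $0=h_0<\dots<h_s=T$. The controller of [7] is
$$f_k=-\hat\theta_k\operatorname{diag}(a_{k,i})\sigma_k-k_d\xi_k-k_p\big[\tfrac12\delta P_k;\delta q_k\big],\qquad\sigma_{k,i}\in\operatorname{Sgn}(\xi_{k,i}), \tag{4}$$
$$\hat\theta_k=\operatorname{proj}(\hat\theta_{k-1})+\min\{k_l,k_\theta e_k\},\qquad\hat\theta_0=0, \tag{5}$$
where
$$\operatorname{proj}(x)(t)=\max\Big\{x(t),\ \sup_{I_j}x-k_c\Big\},\qquad t\in I_j.$$
Here $k_p,k_d,k_\theta>0$. We allow $k_l\in(0,\infty]$, which covers both the saturated and the unsaturated law of [7]. We also allow $k_c\in[0,\infty]$, where $k_c=\infty$ gives conventional adaptive ILC.

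Solutions are absolutely continuous solutions of this differential inclusion. They exist on $[0,T]$ by standard theory [11] and the a priori bound in Lemma 4. Our upper bounds hold for every solution.

### C. Analysis Objectives

**Assumption 1.** For all $k$, $\delta Q_k(0)=\mathbf 1$, $\delta P_k(0)=0$, and $\xi_k(0)=0$.

This is the resetting condition of [7], with the quaternion sign chosen positive.

**Assumption 2.** For some $r\ge0$ and $L>0$, $d_k=\bar d+w_k$, where $\bar d_i\in\mathcal H_0(L)$ and $w_{k,i}\in\mathcal H_r(L)$ for all $k$ and $i$.

Define the peak error and the error count by
$$E_k\triangleq\max_{[0,T]}e_k,\qquad N(\varepsilon)\triangleq\#\{k\ge1:E_k\ge\varepsilon\}.$$
By Lemma 4 below, $E_k$ is equivalent to $\max_t\|\xi_k(t)\|$ and also dominates the pose error. We count iterations because their indices cannot be bounded: a disturbance may stay inactive for arbitrarily many trials.

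The objectives are to determine:

- **(O1)** the worst-case order of $N(\varepsilon)$ as $\varepsilon\to0$;
- **(O2)** the projection widths for which this order can be improved.

## IV. Error Count Analysis

We first prove the upper bound, then construct matching disturbances, and finally treat narrow projections.

### A. Upper Bound for the Coupled Model

Let
$$V_k=\tfrac12\xi_k^\top M\xi_k+k_p\|\delta Q_k-\mathbf 1\|^2+\tfrac14k_p\|\delta P_k\|^2,\qquad A_k=\int_0^Te_k,$$
and put $\theta=\max\{m,\|J\|,2L\}$. The next lemma is a variant of the energy argument in [3], [4], [7].

**Lemma 4.** *Under Assumptions 1 and 2, there are constants $\bar E,\gamma,C>0$ such that $E_k\le\bar E$, $\|\xi_k\|\le e_k\le C\|\xi_k\|$, and*
$$\dot V_k\le(\theta-\hat\theta_k)e_k,\qquad \hat\theta_k\ge\operatorname{proj}(\hat\theta_{k-1})+\gamma e_k, \tag{6}$$
$$\|\delta P_k\|+\|\delta Q_k-\mathbf 1\|\le A_k,\qquad\sum_kA_k\le2\theta T/\gamma. \tag{7}$$
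*Moreover, there are functions $g_i$ and $a_i\ge1$, independent of $k$ and bounded by $C$, such that*
$$(M\dot\xi_k)_i=g_i+w_{k,i}+u_{k,i}-a_{k,i}\hat\theta_k\sigma_{k,i},\qquad |u_{k,i}|+|a_{k,i}-a_i|\le CE_k. \tag{8}$$

*Proof:* See Appendix D.

**Theorem 1.** *Let (4) and (5) be applied to (2) and (3) under Assumptions 1 and 2. Then*
$$N(\varepsilon)\le C\varepsilon^{-p(r)}\qquad\text{for all }\varepsilon>0,$$
*where $C$ is independent of $k_c\in[0,\infty]$ and of the segmentation.*

*Proof:* Put $\rho=\min\{r,2\}$, so that $p(r)=1+1/(\rho+1)$. For $0<\varepsilon\le\bar E$, set
$$\mathcal K=\{k:\varepsilon\le E_k<2\varepsilon\},\qquad \ell=\eta\,\varepsilon^{1/(\rho+1)}.$$
The constant $\eta\in(0,1)$ is chosen below, small enough in particular that $\ell\le\min\{1,T\}$. It suffices to prove $|\mathcal K|\le C/(\varepsilon\ell)$, since we can then sum over the tolerances $2^n\varepsilon$, $n\ge0$. The constants in Steps 1–3 do not depend on $\eta$.

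***Step 1: Locate a short interval.*** By (7), at most $C/(\eta\varepsilon\ell)$ indices satisfy $A_k>\eta\varepsilon\ell$. Consider any other $k\in\mathcal K$, and choose $t_2$ with $e_k(t_2)\ge\varepsilon$. There is $t_1\in[(t_2-\ell)_+,t_2]$ with $e_k(t_1)\le\eta\varepsilon$. This follows by averaging if $t_2\ge\ell$, and from $e_k(0)=0$ otherwise.

Apply Lemma 1 to (8) on $[t_1,t_2]$. For small $\eta$, it gives an index $i$, a sign, and an interval $I$ of length at most $\ell$ with
$$\int_I\Phi_k\ge c_1\varepsilon,\qquad\Phi_k\triangleq\pm(g_i+w_{k,i}+u_{k,i})-a_{k,i}\hat\theta_k .$$
Define
$$\ell_j=2^{-j}\ell,\qquad\delta_j=c_2\varepsilon2^{-j/10},\qquad G_j=\delta_j/\ell_j,$$
with $c_2$ so small that $\sum_jj\delta_j<c_1\varepsilon$. By Lemma 2, there are $j\ge1$ and $t\in X_j\triangleq[\ell_j,T-\ell_j]$ such that
$$\langle\Phi_k\rangle_{\ell_j}(t)\ge G_j. \tag{9}$$
Now fix $i$, the sign, and $j$. We count the $k\in\mathcal K$ for which (9) holds at some $t\in X_j$, and we abbreviate $\langle\cdot\rangle_{\ell_j}$ to $\langle\cdot\rangle$.

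***Step 2: Separate the smooth and monotone parts.*** Let $\tilde w_k$ be the convolution of $w_{k,i}$ with an even smooth mollifier of width $\ell$. The standard estimates give
$$|\tilde w_k|\le L,\qquad|\tilde w_k-w_{k,i}|\le C\ell^\rho,\qquad|\dot{\tilde w}_k|+|\ddot{\tilde w}_k|\le C\ell^{\rho-2}.$$
Set
$$W_k=\pm\langle\tilde w_k\rangle,\qquad\Theta_k=\langle a_i\hat\theta_k\mp g_i\rangle.$$
The functions $\Theta_k$ are continuous on $X_j$, nondecreasing in $k$, and at least $-C$. For $k\in\mathcal K$, (8) gives
$$\big|\langle\Phi_k\rangle-(W_k-\Theta_k)\big|\le C\ell^\rho+C\varepsilon\big(1+\langle\hat\theta_k\rangle\big).$$
At a point where $\langle\Phi_k\rangle\ge0$ or $W_k-\Theta_k\ge0$, we have $\langle\hat\theta_k\rangle\le C$, because all weights are at least one. At such a point,
$$\big|\langle\Phi_k\rangle-(W_k-\Theta_k)\big|\le C(\ell^\rho+\varepsilon)\le C\eta\,\varepsilon/\ell\le G_j/8 . \tag{10}$$
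The last inequality holds for all $j$ once $\eta$ is small, since $G_j\ge c_2\varepsilon/\ell$. Fix such an $\eta$. Then (9) implies $\max_{X_j}(W_k-\Theta_k)\ge G_j/2$.

***Step 3: Show that the gain increases.*** Suppose that $W_k(t)-\Theta_k(t)\ge G_j/4$ at some $t\in X_j$. By (10), $\langle\Phi_k\rangle(t)\ge G_j/8$. Since $\pm(M\dot\xi_k)_i\ge\Phi_k$, identity (1) yields
$$\frac1{\ell_j}\int_{t-\ell_j}^{t+\ell_j}e_k\ge c_3\delta_j .$$
Remove a strip of length $\varkappa\ell_j$ from each end of this interval, where $\varkappa=c_3\delta_j/(8\varepsilon)$. Since $e_k<2\varepsilon$, we have $\varkappa\le1/2$, and the strips contribute at most $c_3\delta_j/2$. On the remainder, the averaging kernel is at least $\varkappa/\ell_j$. Hence (6) gives
$$\Theta_k(t)-\Theta_{k-1}(t)\ge\gamma\langle e_k\rangle(t)\ge c\,\delta_j^2/\varepsilon .$$

***Step 4: Sum over the scales.*** Apply Lemma 3 with $G=G_j/2$, $\mu=c\delta_j^2/\varepsilon$, and $\Lambda=C\ell^{\rho-2}$. Since $\ell^{\rho+1}\le\varepsilon$, we have $\Lambda/G_j\le C\ell^{-2}2^{-9j/10}$. The number of indices being counted is thus at most
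$$C\,\frac{2^{j/5}}{\varepsilon}\cdot\frac{2^{-9j/20}}{\ell}=\frac{C\,2^{-j/4}}{\varepsilon\ell}.$$
Sum over $j$, the six components, and the two signs, and add the indices set aside in Step 1. This gives $|\mathcal K|\le C/(\varepsilon\ell)$. ∎

**Remark 3.** The case $r=0$ is essentially an energy estimate. For $r>0$, Theorem 1 goes beyond square summability, since it gives $\sum_kE_k^q<\infty$ for every $q>p(r)$. The peak pose errors are already summable by (7), so the lower bounds that follow concern the velocity.

### B. Matching Lower Bounds

Call the reference *straight* if $\nu_d^\omega=0$ and $\nu_d^v$ is constant. This includes station keeping and a constant-speed approach. Let the reference be straight, and let the only disturbance be a force along the first axis, again denoted by $w_k$.

The rotational part of $V_k$ is then nonincreasing, so it stays zero. Consequently $a_{k,i}=1$, and the first three terms on the right of (3) vanish. The two unforced translational axes stay at rest by the same energy argument. On the first axis,
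$$\dot x_k=v_k,\qquad m\dot v_k\in w_k-\big(b+\min\{k_l,k_\theta|v_k|\}\big)\operatorname{Sgn}(v_k)-k_dv_k-\tfrac12k_px_k, \tag{11}$$
where $b=\operatorname{proj}(\hat\theta_{k-1})$ and $e_k=|v_k|$.

Later segments do not influence the first one, and they can only increase $E_k$. In this subsection we therefore take $s=1$ and $T=h_1$, and constants may depend on $h_1$. Put
$$C_0=2m+T(k_\theta+k_d+k_p+k_pT).$$

**Lemma 5.** *Consider one iteration of (11), with force $w$ and peak error $E$.*

1. *The solution is unique, and the map $w\mapsto v$ is continuous in the supremum norm. Moreover, $m|v(t)|\le\int_0^t(|w|-b)_+$.*
2. *For every interval $I\subset[0,T]$, $\int_I(w-b)\le C_0E$.*
3. *Let $\ell\le1\le K$, and suppose that the cell $[\tau-K\ell,\tau+(K+1)\ell]$ lies in $(0,T]$. Let the forces $w^\lambda$, $0\le\lambda\le\bar\lambda$, be affine in $\lambda$, with*
$$|w^0|\le b,\qquad\int_{\tau-\ell}^{\tau+\ell}(w^{\bar\lambda}-b)\ge C_0\varepsilon.$$
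*Suppose also that, for all $\lambda$,*
$$|w^\lambda|\le b\ \text{ for }t\le\tau-K\ell,\qquad|w^\lambda|\le b-C_0\varepsilon/\ell\ \text{ for }t\ge\tau+K\ell .$$
*Then some $\lambda$ gives $E=\varepsilon$ and $v=0$ outside the cell.*

*Proof:* See Appendix E.

An iteration obtained from part 3 is called a *probe* of the cell.

**Lemma 6.** *Let $k_c=k_l=\infty$ in (11). Suppose that $w_k(t)=\alpha t$ for all $k>k_0$ and that $\alpha t-\hat\theta_{k_0}(t)\le\delta$ for all $t$, where $0<\delta\le2m\alpha/(k_pT)$. Then $(\alpha t-\hat\theta_k(t))_+\to0$ uniformly. Moreover, $\hat\theta_k-\hat\theta_{k_0}\le C_1\delta$ for all $k>k_0$, where $C_1$ depends only on $m$, $T$, $k_p$, $k_d$, and $k_\theta$.*

*Proof:* See Appendix F.

The first construction uses the projection itself to erase the traces of earlier errors.

**Theorem 2.** *Let the reference be straight, and let Assumption 1 hold. Fix $\beta>0$ and $0<\Omega\le\pi/(2h_1)$, put $\beta_1=\beta\sin(\Omega h_1)$, and suppose that $0<k_c\le\beta_1/4$. Consider forces*
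$$w_k(t)=B_k\cos(\Omega t+\varphi_k),\qquad0\le B_k\le\beta .$$

1. *There are $c,\varepsilon_0>0$, which may depend on $\beta$, $\Omega$, and $h_1$ but not on $k_c$, with the following property. For each $0<\varepsilon\le\min\{\varepsilon_0,k_c/k_\theta\}$, some such sequence gives $N(\varepsilon)\ge c\varepsilon^{-4/3}$.*
2. *There is a single such sequence with $\liminf_{k\to\infty}k^{3/4}(\log k)^{3/2}E_k>0$.*

*Proof:* Write $Z=\sup\hat\theta$ for the current supremum, and call $F=Z-k_c$ the floor. Thus $b=\max\{\hat\theta,F\}$. We keep $Z\le\beta_1/2$ throughout.

***Step 1: Lift the supremum.*** By part 2 of Lemma 5, the force $\beta\sin\Omega t$ produces a peak error of at least a fixed positive constant while $Z\le\beta_1/2$. By Theorem 1 with $r=0$, this can happen at most $n_0$ times in the whole construction, where $n_0$ is a constant.

We can therefore lift $Z$ exactly to any larger target not exceeding $\beta_1/2$. Apply $\beta\sin\Omega t$ as long as doing so leaves $Z$ below the target. Then apply $B\sin\Omega t$ once, with $B\in[0,\beta]$ chosen by the intermediate value theorem.

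***Step 2: Create a flat window.*** Choose $t_1\in(0,T]$ such that
$$\beta\Omega t_1\le\beta_1/16,\qquad(n_0+1)k_\theta\beta t_1/m\le\beta_1/16 .$$
Lift $Z$ from $0$ to $3\beta_1/8$, which takes at most $n_0+1$ iterations. By part 1 of Lemma 5, the iterations that start with $F<\beta_1/16$ leave $\hat\theta\le\beta_1/8$ on $(0,t_1]$. Lifting iterations that start with $F\ge\beta_1/16$ produce no error there. The final floor is at least $\beta_1/8$, and so
$$b=F\ \text{ on }(0,t_1],\qquad F\ge\beta_1/8. \tag{12}$$

***Step 3: Perform one round.*** Assume (12). Put $\ell=\varepsilon^{1/3}$ and
$$w^\lambda(t)=(F+\lambda)\cos\Omega(t-\tau),\qquad\bar\lambda=(C_0+\beta\Omega^2)\ell^2 .$$
For small $\varepsilon$, the amplitude is at most $\beta$. We have $w^{\bar\lambda}-F\ge C_0\ell^2$ for $|t-\tau|\le\ell$, and
$$0\le w^\lambda\le F+\lambda-c(t-\tau)^2\quad\text{on }[0,T].$$
Part 3 of Lemma 5 therefore applies, with a constant $K$, to every cell on which $b=F$.

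Probe at least $c/\ell$ disjoint cells in $(0,t_1]$, one per iteration. Each probe leaves
$$\hat\theta\le F+k_\theta\varepsilon\le F+k_c=Z$$
on its cell and leaves $\hat\theta=b$ elsewhere. Hence $Z$ and $F$ do not move, and $b=F$ still holds on the unused cells.

Finish the round by lifting $Z$ by $k_\theta\varepsilon$. This produces no error in the window. The new floor $F+k_\theta\varepsilon$ covers all increments left by the probes, so (12) is restored.

***Step 4: Repeat the rounds.*** We can perform $\lfloor\beta_1/(8k_\theta\varepsilon)\rfloor$ rounds, each with at least $c\varepsilon^{-1/3}$ probes. Taking zero forces afterwards proves part 1.

For part 2, use the tolerance $\varepsilon_n=\eta/(n\log^2n)$ in round $n\ge2$. Choose $\eta$ so small that $\varepsilon_n\le\min\{\varepsilon_0,k_c/k_\theta\}$ and $k_\theta\sum_n\varepsilon_n\le\beta_1/8$. Constants may now depend on $\eta$.

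All but at most $n_0$ rounds contain exactly one lifting iteration. That iteration raises $Z$ by $k_\theta\varepsilon_n$, so its peak error is at least $\varepsilon_n$. Thus, for large $n$, every iteration $k$ of round $n$ has $E_k\ge\varepsilon_n$. Counting the earlier probes gives $k\ge cn^{4/3}(\log n)^{2/3}$. It follows that $n\log^2n\le Ck^{3/4}(\log k)^{3/2}$, which proves part 2. ∎

The next theorem covers all smoothness orders and removes the upper restriction on $k_c$.

**Theorem 3.** *Let the reference be straight, and let Assumption 1 hold. Fix $r\ge0$, $L>0$, and the segmentation. There are $c,\varepsilon_0>0$ such that, for every $0<\varepsilon\le\varepsilon_0$ and every $k_c\in[k_\theta\varepsilon,\infty]$, some disturbance sequence satisfying Assumption 2 with $\bar d=0$ gives*
$$N(\varepsilon)\ge c\,\varepsilon^{-p(r)}.$$

*Proof:* Put $\Omega=\pi/(2T)$. Choose $\beta\le L$ so small that all sinusoids of frequency $\Omega$ and amplitude at most $\beta$ lie in $\mathcal H_r(L)$. Then $\beta_1=\beta$.

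Fix a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. Thus $\chi(0)=1$ and $\int\chi=1$.

*Case 1: $k_c\le\beta/4$.* For $r\ge2$, apply Theorem 2. For $r<2$, use its construction with $\ell=\eta^{-1}\varepsilon^{1/(r+1)}$ and the probes
$$w^\lambda(t)=F-\frac{C_0\varepsilon}{\ell}+\lambda\chi\Big(\frac{t-\tau}\ell\Big),\qquad\bar\lambda=\frac{3C_0\varepsilon}\ell .$$
Choose first $\eta$ and then $\varepsilon_0$ small. Since $\varepsilon/\ell=\eta^{r+1}\ell^r$, these forces are nonnegative and lie in $\mathcal H_r(L)$. Part 3 of Lemma 5 applies with $K=1$. We obtain at least $c/\varepsilon$ rounds of at least $c/\ell$ probes each.

In the remaining cases $k_c>\beta/4$. We construct the forces for the law with $k_c=k_l=\infty$ and ensure that
$$\hat\theta_k\le\min\{\beta/4,k_l\}. \tag{13}$$
Then neither the actual projection nor the saturation ever acts. The forces are extended to $\mathbb R$ using a fixed smooth cutoff equal to one on $[0,T]$.

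*Case 2: $k_c>\beta/4$ and $r<2$.* Put $n=\lfloor\eta\varepsilon^{-1/(r+1)}\rfloor$ and $\ell=T/n$. A round consists of the $n+1$ prescribed errors
$$v(t)=2\varepsilon\,\frac tT\,\chi\Big(\frac t\ell-j\Big),\qquad j=0,\dots,n.$$
Each is realized by $w_k=m\dot v_k+k_dv_k+k_px_k/2+\hat\theta_k$. In step $j$ after $q$ complete rounds,
$$\hat\theta_k(t)=2k_\theta\varepsilon\,\frac tT\Big(q+\sum_{i=0}^j\chi\Big(\frac t\ell-i\Big)\Big).$$
For $i=0,1,2$, the $i$th derivative of $w_k-2k_\theta\varepsilon qt/T$ is bounded by $C\varepsilon\ell^{-1-i}$. By interpolation, $w_k\in\mathcal H_r(Cq\varepsilon+C\varepsilon\ell^{-1-r})$.

Run $\lfloor\eta/\varepsilon\rfloor$ rounds. For small $\eta$, Assumption 2 and (13) hold. Every step with $j\ge n/2$ has $v(j\ell)\ge\varepsilon$, which gives the required count.

*Case 3: $k_c>\beta/4$ and $r\ge2$.* All forces will be polynomials of degree at most three with coefficients $O(\alpha)$, where $\alpha>0$ is a small constant. They therefore lie in $\mathcal H_r(L)$. Put
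$$\ell=\varepsilon^{1/3},\qquad\zeta=\kappa\varepsilon,\qquad\alpha_n=\alpha+n\zeta,\qquad n_*=\lfloor\alpha/(64\zeta)\rfloor.$$
We choose $\alpha$ first, then a large constant $\kappa\ge1$, and finally $\varepsilon_0$.

Begin by prescribing $v_1=\alpha t/k_\theta$ as in Case 2, so that $\hat\theta_1=\alpha t$. At the start of round $n=0,\dots,n_*-1$, we maintain
$$\hat\theta(t)\ge\max\{\alpha t,\ \alpha_nt-\varepsilon\}. \tag{14}$$
Call a cell in $[T/2,T]$ *good* if $\int_{\tau-\ell}^{\tau+\ell}(\hat\theta-\alpha_nt)\,dt\le\varepsilon$ at the start of the round, and *bad* otherwise. On a good cell, use
$$w^\lambda(t)=t\Big[\alpha_n-\ell^2+\lambda-\frac{\alpha(t-\tau)^2}{2T^2}\Big],\qquad\bar\lambda=C_2\ell^2 .$$
For small $\varepsilon$, these forces are nonnegative and at most $\alpha t$ on $[0,T/4]$. On $[T/4,T]$, (14) gives $w^0\le\hat\theta$. A large constant $C_2$ ensures the integral condition in part 3 of Lemma 5. A large constant $K$ then ensures
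$$w^\lambda\le\hat\theta-C_0\ell^2\qquad\text{for }t\ge T/4,\ |t-\tau|\ge K\ell.$$
Neither constant depends on $\kappa$. Thus every good cell can be probed.

Fix at least $c/\ell$ disjoint cells in $[T/2,T]$. In round $n$, probe all the good ones. Then repeat the force $\alpha_{n+1}t$ until (14) holds for $n+1$. By Lemma 6 with $\delta=\zeta T+\varepsilon$, this takes finitely many iterations. Throughout the construction,
$$\hat\theta\le\alpha T+n_*\big(k_\theta\varepsilon+C_1(\zeta T+\varepsilon)\big)\le\alpha\big(T+k_\theta+C_1(T+1)\big).$$
Hence (13) holds for small $\alpha$.

It remains to bound the number $n_{\rm bad}$ of bad cells in an average round. Track
$$U=\tfrac12\int_0^T(\hat\theta-\alpha_nt)^2\,dt,$$
which starts at zero. For a nonnegative force, the energy balance of (11) gives $\int|v_k|(w_k-\hat\theta_k)\ge0$. At a fixed level $\alpha_n$, one iteration therefore increases $U$ by at most
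$$\int(\hat\theta_k-\hat\theta_{k-1})(\hat\theta_k-\alpha_nt)\,dt\le k_\theta\int|v_k|(w_k-\alpha_nt)\,dt .$$
The probes of one round have disjoint supports, so together they add at most $C\ell^2\varepsilon$.

Changing the level to $\alpha_{n+1}$ then adds
$$-\zeta\int_0^Tt(\hat\theta-\alpha_nt)\,dt+\frac{\zeta^2T^3}6\le-\frac T2\zeta\varepsilon\,n_{\rm bad}+C\zeta^2,$$
where we used (14) and $\varepsilon\le\zeta$. Repeating the force $\alpha_{n+1}t$ does not increase $U$.

Since $U\ge0$, the average of $n_{\rm bad}$ over the rounds is at most $C\big(1/(\kappa\ell)+\kappa\big)$, with $C$ independent of $\kappa$. For large $\kappa$ and small $\varepsilon$, at least half of the cells are good on average. The number of probes is thus at least $cn_*/\ell\ge c'\varepsilon^{-4/3}$. ∎

**Remark 4.** An error of height $\varepsilon$ and duration $\ell$ spends about $\varepsilon\ell$ of the budget (7). However smooth the disturbance is, a parabolic crest can produce such an error with $\ell$ of order $\varepsilon^{1/3}$. This explains why the exponent stops at $4/3$.

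### C. Threshold on the Projection Width

**Theorem 4.** *Let Assumptions 1 and 2 hold. The constants below may depend on the segmentation.*

1. *If $0\le k_c<k_\theta\varepsilon\le k_l$, then $N(\varepsilon)\le C/(k_\theta\varepsilon-k_c)$.*
2. *If $k_c=0$, then $\sum_kE_k\le C$.*
3. *For a straight reference, any $k_c$, and all small $\varepsilon$, some disturbance sequence satisfying Assumption 2 gives $N(\varepsilon)\ge c/\varepsilon$.*

*Proof:* For parts 1 and 2, we may assume $k_c\le k_\theta\bar E$, since $N(\varepsilon)=0$ for $\varepsilon>\bar E$. Let $Z_{k,j}=\sup_{I_j}\hat\theta_k$, which is nondecreasing in $k$. We first bound it, following the case distinction in [7].

Its first value that is at least $\theta+k_c$ is at most $\theta+k_c+k_\theta\bar E$. Once $Z_{k-1,j}\ge\theta+k_c$, we have $\hat\theta_k\ge\theta$ on $I_j$, so $V_k$ is nonincreasing there by (6). Together with (7), this gives
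$$Z_{k,j}-Z_{k-1,j}\le C\sqrt{V_k(h_{j-1})}\le C\big(e_k(h_{j-1})+A_k\big).$$
Now $e_k(0)=0$, and for $j\ge2$, (6) gives $\gamma\sum_ke_k(h_{j-1})\le\sup_kZ_{k,j-1}$. Induction on $j$ and (7) yield $\sum_j\sup_kZ_{k,j}\le C$.

If $e_k$ attains its maximum in $I_j$, then (5) implies
$$Z_{k,j}-Z_{k-1,j}\ge\min\{k_l,k_\theta E_k\}-k_c.$$
In part 1, the right side is at least $k_\theta\varepsilon-k_c$ whenever $E_k\ge\varepsilon$. In part 2, it is at least $\gamma E_k$. Summing proves both parts.

For part 3, apply constant forces $\lambda\in[0,L]$ to (11) on the first segment. While $\sup\hat\theta\le L/2$, parts 1 and 2 of Lemma 5 provide a $\lambda$ whose peak error there is exactly $\varepsilon$, for any $\varepsilon\le Lh_1/(2C_0)$. Each such iteration raises the supremum by at most $k_\theta\varepsilon$, so at least $L/(2k_\theta\varepsilon)$ of them are possible. ∎

**Remark 5.** Theorems 1, 3, and 4 settle (O1) and (O2) for straight references. Fix the segmentation, and let $k_c=\vartheta k_\theta\varepsilon$ with $\vartheta\ge0$ fixed. As $\varepsilon\to0$, the worst case over Assumption 2 is
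$$\sup N(\varepsilon)\asymp\begin{cases}\varepsilon^{-1},&\vartheta<1,\\ \varepsilon^{-p(r)},&\vartheta\ge1.\end{cases}$$
Every fixed positive width has the same exponent $p(r)$ as the law without projection.

## V. Illustrative Example

This section evaluates the conditions of the theorems by direct substitution; no simulation is involved.

The example in [7] uses $k_\theta=0.002$, $k_c=0.01$, and $T=20$ s. The threshold tolerance is $k_c/k_\theta=5$ in the units of $e_k$. For translation along a straight reference this is $5$ m/s, so fine docking tolerances lie on the slow side of the threshold.

Take a straight reference, two equal segments, and sinusoidal forces with period $100$ s and amplitude at most $0.5$ N. Then $\Omega h_1=\pi/5$ and $\beta_1/4\approx0.073>k_c$. By Theorems 1 and 2, the worst-case count over amplitudes and phases has order exactly $\varepsilon^{-4/3}$. Setting $k_c=0$ reduces it to $O(\varepsilon^{-1})$. The construction varies both amplitude and phase, whereas the simulation in [7] varies only the phase.

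## VI. Conclusions

We have bounded the number of trials with a large peak error in segment-based adaptive ILC of a coupled rigid body under exact resetting. The exponent decreases from $2$ to $4/3$ as the smoothness of the nonrepeating disturbance increases to order two. Examples with straight references have shown that these exponents cannot be lowered, and that the projection improves them precisely below the width $k_\theta\varepsilon$. We have not determined the worst case for each individual rotating reference, or whether $\sum_kE_k^{p(r)}$ is always finite for $r>0$.

## Appendix A: Proof of Lemma 1

Let $M$ be $n\times n$ with extreme eigenvalues $\lambda_-\le\lambda_+$, and write $\|x\|_M^2=x^\top Mx$. Define
$$H_i(t)=\int_{t_1}^t\phi_i,\qquad\bar H_i(t)=\min_{\tau\in[t_1,t_2]}\Big\{H_i(\tau)+\Big|\int_\tau^tb_i\Big|\Big\}.$$
Then $0\le H_i-\bar H_i\le D$, and $\bar H_i$ is absolutely continuous with $|\dot{\bar H}_i|\le b_i$. The function $u=\xi-M^{-1}(H-\bar H)$ therefore satisfies
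$$\xi_i(M\dot u)_i\le0\ \text{ a.e.},\qquad\|u-\xi\|_M\le\delta, \tag{15}$$
for any $\delta>D\sqrt{n/\lambda_-}$.

For $S\subset\{1,\dots,n\}$, let $\Pi_S$ be the $M$-orthogonal projection onto the vectors supported in $S$. Put $\Gamma=(2+\lambda_+/\lambda_-)^{1/2}$, $\varrho_n=0$, and $\varrho_{j-1}=\Gamma(\varrho_j+\delta)$. Consider
$$U=\max_S\big\{\|\Pi_Su\|_M^2+\varrho_{|S|}^2\big\}.$$
At a given time, let $S$ be a maximizer, and put $j=|S|$ and $y=\Pi_Su$. Comparison with the full index set gives $\|u-y\|_M\le\varrho_j$. Hence
$$\lambda_-|\xi_i-y_i|^2\le(\varrho_j+\delta)^2.$$
For $i\in S$, comparison with $S\setminus\{i\}$ gives
$$\lambda_+y_i^2\ge\|y-\Pi_{S\setminus\{i\}}y\|_M^2\ge\varrho_{j-1}^2-\varrho_j^2>\frac{\lambda_+}{\lambda_-}(\varrho_j+\delta)^2 .$$
Thus $|y_i|>|\xi_i-y_i|$, and so $y_i\xi_i>0$ for all $i\in S$.

The derivative of a finite maximum of absolutely continuous functions agrees almost everywhere with that of any active function. By (15), $\dot U=2y^\top M\dot u\le0$. Consequently,
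$$\|u(t_2)\|_M^2\le\|u(t_1)\|_M^2+\varrho_0^2.$$
The ratio $\varrho_0/\delta$ depends only on $M$. Letting $\delta$ decrease to $D\sqrt{n/\lambda_-}$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Let $\dot H=\Phi$, and consider $[a,b]\subset I$ of length $2\ell_n$. For $j\ge n$, let $H_j^-$ and $H_j^+$ be the means of $H$ over $[a,a+\ell_j]$ and $[b-\ell_j,b]$. By (1), $H_n^+-H_n^-\le\delta_n$. For $j>n$, the same identity gives
$$H_j^+-H_{j-1}^+\le\delta_j/2,\qquad H_{j-1}^--H_j^-\le\delta_j/2.$$
Summation and continuity give $H(b)-H(a)\le\sum_{j\ge n}\delta_j$.

The binary expansion of $|I|/\ell$ splits $I$, up to a null set, into intervals of lengths $2\ell_n$, with each $n\ge1$ used at most once. Hence
$$\int_I\Phi\le\sum_{n\ge1}\sum_{j\ge n}\delta_j=\sum_{j\ge1}j\delta_j.\qquad∎$$

## Appendix C: Proof of Lemma 3

We may assume that $\mathcal K$ is nonempty, so that $G\le2B\le2\Lambda$. For $x\in\mathbb R$, define
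$$\Psi_k(x)=\min_{t\in X}\{\Theta_k(t)+\Lambda(t-x)^2\},$$
which is nondecreasing in $k$.

For $k\in\mathcal K$, choose $t_0\in X$ with $W_k(t_0)-\Theta_k(t_0)\ge G$. Let $Y_k$ be the interval of length $\sqrt{G/\Lambda}$ centered at $x_0=t_0+\dot W_k(t_0)/(2\Lambda)$. Then $Y_k\subset[-2,T+2]$.

Fix $x\in Y_k$, and put $q(t)=W_k(t)+\Lambda(t-x)^2$. We have $\ddot q\ge\Lambda$ and $\dot q(t_0)=2\Lambda(x_0-x)$. Therefore
$$\min q\ge q(t_0)-2\Lambda(x-x_0)^2\ge q(t_0)-G/2\ge\Psi_k(x)+G/2. \tag{16}$$
If $t_*$ attains $\Psi_k(x)$, then
$$W_k(t_*)-\Theta_k(t_*)=q(t_*)-\Psi_k(x)\ge G/2.$$
Condition 3 at $t_*$ gives $\Psi_k(x)-\Psi_{k-1}(x)\ge\mu$.

By (16), we also have $\Psi_k(x)\le B+\Lambda\operatorname{dist}(x,X)^2$, whereas $\Psi_0(x)\ge-B+\Lambda\operatorname{dist}(x,X)^2$. Each $x$ thus lies in at most $2B/\mu$ of the intervals $Y_k$. Integration over $[-2,T+2]$ proves the lemma. ∎

## Appendix D: Proof of Lemma 4

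Since $\operatorname{ad}_\xi\xi=0$, the inner product of $\xi_k$ with the first three terms on the right of (3) equals
$$\xi_k^\top(\operatorname{ad}_{y_k}^\top My_k-Mz_k)=-\xi_k^\top\begin{bmatrix}m\big((y_k^\omega)^\times y_k^v+z_k^v\big)\\(y_k^\omega)^\times Jy_k^\omega+Jz_k^\omega\end{bmatrix}.$$
The $i$th entry of the last vector has modulus at most $\theta(a_{k,i}-1)$, and $|d_{k,i}|\le\theta$. By (2), the proportional feedback cancels the derivative of the pose terms of $V_k$. This proves the first inequality in (6).

We have $\hat\theta_k\ge0$ and $1\le a_{k,i}\le C(1+\|\delta P_k\|)$, so $\dot V_k\le C(1+V_k)$. Gronwall's inequality gives $V_k\le C$. Hence $a_{k,i}\le C$ and $E_k\le\bar E$. The second inequality in (6) follows with $\gamma=\min\{k_\theta,k_l/\bar E\}$.

By (2), $\frac d{dt}\|\delta P_k\|\le\|\xi_k^v\|$ and $\|\delta\dot Q_k\|=\|\xi_k^\omega\|/2$. This proves the first inequality in (7).

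Put $S_n=\sum_{k\le n}e_k$. Then $\hat\theta_k\ge\gamma S_k$ and $\sum_{k\le n}S_ke_k\ge S_n^2/2$, so
$$0\le\sum_{k\le n}V_k(T)\le\theta\int_0^TS_n-\frac\gamma2\int_0^TS_n^2 .$$
The Cauchy–Schwarz inequality now gives the second inequality in (7).

Finally, let $g=\bar d+\operatorname{ad}_{\nu_d}^\top M\nu_d-M\dot\nu_d$, and let $a_i$ be the weights evaluated at zero pose error. The remainder $u_k$ in (8) and the differences $a_{k,i}-a_i$ vanish at zero error. They are Lipschitz in $(\xi_k,\delta P_k,\delta Q_k)$ on bounded sets, uniformly in $t$. By (7) and $A_k\le TE_k$, they are bounded by $CE_k$. ∎

## Appendix E: Proof of Lemma 5

The relay and damping terms in (11) are monotone in $v$. For two solutions with differences $\Delta v$, $\Delta x$, and $\Delta w$, it follows that
$$\frac d{dt}\sqrt{m^2(\Delta v)^2+mk_p(\Delta x)^2/2}\le|\Delta w|.$$
This gives uniqueness and continuity. Clipping $w$ to $[-b,b]$ yields a force whose solution is zero. Comparison with that solution completes part 1.

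Part 2 follows by integrating
$$m\dot v\ge w-b-(k_\theta+k_d+k_pT/2)E.$$

For part 3, we have $E=0$ at $\lambda=0$ and $E\ge\varepsilon$ at $\lambda=\bar\lambda$. Choose $\lambda$ with $E=\varepsilon$. By part 1, $v=0$ up to time $\tau-K\ell$. After time $\tau+K\ell$, wherever $v\ne0$,
$$m\frac d{dt}|v|\le-\frac{C_0\varepsilon}\ell+\frac{k_pT\varepsilon}2\le-\frac{m\varepsilon}\ell .$$
Thus $v$ reaches zero within time $\ell$ and remains there. ∎

## Appendix F: Proof of Lemma 6

Number the iterations after $k_0$ by $n=1,2,\dots$. Put
$$\phi=\alpha t-\hat\theta_{k_0},\qquad\Delta_n=\hat\theta_{k_0+n}-\hat\theta_{k_0},\qquad D_n=\max\Delta_n.$$
The functions $\phi$ and $\Delta_n$ are continuous and vanish at $t=0$.

By Lemma 5, $|v_n|\le\delta T/m$. Wherever $v_n<0$, this gives $m\dot v_n\ge\alpha t-k_p\delta Tt/(2m)\ge0$. Hence $v_n\ge0$ and $x_n\ge0$. By (11), almost everywhere,
$$m\dot v_n\ge\phi-\Delta_n-k_dv_n-\tfrac12k_px_n,\qquad m\dot v_n\le\phi-\Delta_n\ \text{ where }v_n>0. \tag{17}$$
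Since $\Delta_n=k_\theta\sum_{j\le n}v_j$, summation yields
$$n(\phi-\Delta_n)-CD_n\le\frac m{k_\theta}\dot\Delta_n\le n\delta. \tag{18}$$
The left inequality gives $\int_I(\phi-\Delta_n)\le CD_n/n$ for every interval $I$. Integrating the second inequality of (17) from the last preceding zero of $v_n$, we obtain $\max v_n\le CD_n/n$.

Suppose that $D_n>\max\{D_{n-1},\delta\}$, and let $t$ maximize $\Delta_n$. Then $v_n(t)>0$. Put $Y=D_n-\delta$ and $h=mY/(2k_\theta n\delta)$. By the right inequality in (18), $t>h$ and $\Delta_n\ge\delta+Y/2$ on $[t-h,t]$.

On this interval, $m\dot v_n\le-Y/2$ wherever $v_n>0$. Since $v_n(t)>0$, it follows that $mv_n(t-h)\ge hY/2$. Comparison with the bound on $\max v_n$ gives
$$(D_n-\delta)^2\le C\delta D_n.$$
Thus $D_n\le C_1\delta$ at every such $n$, with $C_1\ge1$. By induction, the same bound holds for all $n$.

Finally, put $\varkappa_n=nk_\theta/m$. The left inequality in (18) gives
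$$\Delta_n(t)\ge\int_0^t\varkappa_ne^{-\varkappa_n(t-\tau)}\phi(\tau)\,d\tau-\frac{C\delta}n .$$
The right side converges uniformly to $\phi$, because $\phi$ is continuous and $\phi(0)=0$. ∎
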